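# One Pass Suffices: Optimal Differentially Private k-PCA with Adaptive Noise on Dependent, Heavy-Tailed Matrix Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private stochastic $k$-PCA, matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ with mean $\Sigma$ arrive in a stream, and the leading $k$-dimensional eigenspace of $\Sigma$ must be estimated under differential privacy. Existing one-pass algorithms with adaptive noise need independent, bounded, light-tailed samples and an eigengap. They also lose factors in $k$ or in the condition number. We remove all of these restrictions together. Our algorithm reads each sample once and applies from $n=\tilde O(d/\varepsilon)$ onwards. It allows dependent samples and needs only a conditional moment of some order $p\ge2$. Its error vanishes with the randomness in the data. A lower bound shows that the rate is optimal up to logarithmic factors, even among algorithms with unrestricted access to i.i.d. data.

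## 1 Introduction

Stochastic $k$-PCA asks for a $k$-dimensional subspace that captures as much of $\Sigma$ as possible, given noisy copies $A_i$ that are each seen once. Without privacy, Oja's algorithm is nearly optimal under an eigengap [Jain et al., 2016; Huang et al., 2021].

With privacy, the added noise should shrink when the $A_i$ fluctuate little. Liu et al. [2022a] achieved this for $k=1$, and Düngler and Sanyal [2025] extended it to every $k$ by deflation. Their model bounds $A_i-\Sigma$ in three ways: by $\lambda_1M$ almost surely, by $\lambda_1^2V$ in matrix variance, and by an exponential-type tail of scale $\lambda_1\gamma$. Their main theorem loses a fraction $\zeta^2$ of the optimal variance, where

$$\zeta=\tilde O\Big(\kappa'\Big(\sqrt{Vk/n}+\frac{\gamma dk\sqrt{\log(1/\delta)}}{\varepsilon n}\Big)\Big).\tag{1}$$

Here $\kappa'$ is $\lambda_1$ divided by the smallest of the first $k$ eigengaps, and $n\gtrsim e^{\kappa'^2}$ is required.

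The best subsequent one-pass bound we know for this model is that of AdaDPO [Düngler and Sanyal, 2026]. With $\kappa=\lambda_1/(\lambda_k-\lambda_{k+1})$, its Frobenius subspace error is

$$\tilde O\Big(\kappa\sqrt{kV/n}+\kappa^{3/2}\sqrt k\,M/n+\kappa^{3/2}\gamma dk/(\varepsilon n)\Big).\tag{2}$$

Among other conditions, it needs $n\gtrsim k^2\kappa^2V+(\kappa k)^{3/2}(\gamma+1)d/\varepsilon$.

Gap-free guarantees for the top eigenvector are known for Gaussian and sub-Gaussian vectors [Ene and Nguyen, 2026; Gu et al., 2026]. Gu et al. save a factor $\sqrt\kappa$ by making many passes over the data. For heavy-tailed vectors, there is an inefficient estimator for $k=1$ [Liu et al., 2022b] and a method for elliptical distributions [Kim and Jung, 2025]. None of these results gives a noise-adaptive bound for the following stream.

**Example 1.1.** *Let $A_i=x_ix_i^\top$ with $x_i=\pm v+\sigma z_ig_i$, where $v$ is a unit vector and $\sigma\le1$. The sign and $g_i\sim\mathcal N(0,I)$ are drawn afresh. The law of the scalar $z_i$ may depend on the past, provided its conditional second moment is $1$ and its conditional moment of order $2p$ is bounded. Then $\Sigma=vv^\top+\sigma^2I$. The samples are dependent and may have polynomial tails, yet they become deterministic as $\sigma\to0$.*

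**Our Contribution.** *We determine the minimax rate of private stochastic $k$-PCA for general matrix samples under a $p$-th moment bound, up to logarithmic factors. We attain it in one pass, without independence, boundedness or an eigengap.* In the light-tailed model, our bound divides (1) by $k$. It also removes from (2) the term in $M$ and the extra factor $\sqrt\kappa$. In particular, reusing samples is not needed to reach the optimal rate.

There are three technical ingredients. The first is a private one-pass solver for shifted linear systems whose backward error does not depend on the conditioning. The second is a proof that clipping bias, although it depends on the iterate, affects a random start no more than Gaussian noise does. The third is a block deflation scheme with polylogarithmically many rounds for every spectrum and every $k$.

## 2 Problem formulation and Main Theorem

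We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\operatorname{sym}(B)=(B+B^\top)/2$. The matrix $\Sigma\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $V_k$ holds its top $k$ eigenvectors. Put $\Delta_k=\lambda_k-\lambda_{k+1}$, which may be zero. The letters $C,c$ denote positive absolute constants.

**Assumption A** ($(\Sigma,b,\mathcal V,p,\nu)$-model). The stream is independent of the algorithm's randomness. Let $E_i=A_i-\Sigma$, and let $\mathbb E_{i-1}$ denote expectation given $A_1,\dots,A_{i-1}$. Almost surely:

- **A.1** $\|\mathbb E_{i-1}E_i\|\le b$.
- **A.2** $\|\mathbb E_{i-1}E_iE_i^\top\|\le\mathcal V$ and $\|\mathbb E_{i-1}E_i^\top E_i\|\le\mathcal V$.
- **A.3** $\mathbb E_{i-1}|u^\top E_iv|^p\le\nu^p$ for all unit vectors $u,v$, where $p\ge2$.

Unbiased streams have $b=0$. By A.3 we may and do assume $b\le\nu$ and $\mathcal V\le d\nu^2$.

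**Definition 1.** Two streams are neighbors if they differ in one position. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(S')\in\mathcal O]+\delta$ for all neighbors $S,S'$ and events $\mathcal O$.

This is the replacement model, as in Düngler and Sanyal [2026].

**Definition 2.** For $U\in\mathbb R^{d\times k}$ with orthonormal columns, let $\operatorname{Exc}(U)=\langle V_kV_k^\top-UU^\top,\Sigma\rangle$. Then $U$ is $\zeta$-useful if $\operatorname{Exc}(U)\le\zeta^2\sum_{i\le k}\lambda_i$.

The algorithm is not given $b,\mathcal V,p,\nu$ or the spectrum. It receives a crude range $\Omega\ge2$ and a failure probability $\beta$. These enter the bounds through

$$L=2\lceil C_0\log(nd\Omega/\beta)\rceil,$$

where the absolute constant $C_0$ is chosen large relative to all others.

**Theorem 2.1 (Main Theorem).** *Let $\varepsilon\in(0,1]$, $\delta,\beta\in(0,1)$ and $1\le k<d$. Suppose that*

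$$n\ge L^{12}d\sqrt{\log(e/\delta)}/\varepsilon.\tag{3}$$

*Algorithm 1 is $(\varepsilon,\delta)$-DP for all inputs. It makes one pass, stores $\tilde O(d^2)$ numbers and uses $\tilde O(nd^2k)$ arithmetic operations. If Assumption A holds with $\lambda_1\le\Omega$ and $1/\Omega\le\nu\le\Omega$, then with probability at least $1-\beta$ its output satisfies*

$$\operatorname{Exc}(U)\le k\min\Big\{6\xi,\frac{16\xi^2}{\Delta_k}\Big\},\qquad\|UU^\top-V_kV_k^\top\|_F\le\frac{6\sqrt k\,\xi}{\Delta_k},$$

*where*

$$\xi=\tilde O\Big(b+\sqrt{\mathcal V/n}+\nu\big(r^{1-1/p}+r\big)\Big),\qquad r=\frac{d\sqrt{k\log(e/\delta)}}{\varepsilon n},$$

*and $\tilde O$ hides a fixed power of $L$.*

**Corollary 2.1.1 (Upper bound, light tails).** *Assume the model of Düngler and Sanyal [2025] with fixed tail constants $K,a$, together with (3) and a valid range $\Omega$. Then with probability $0.99$ the output is $\zeta$-useful with*

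$$\zeta=\tilde O\Big(\kappa'\Big(\sqrt{\frac V{kn}}+\frac{\gamma d\sqrt{\log(e/\delta)}}{\varepsilon n}\Big)\Big).$$

*If only $\Delta_k>0$ is assumed, the Frobenius error is $\tilde O\big(\kappa\sqrt{kV/n}+\kappa\gamma dk\sqrt{\log(e/\delta)}/(\varepsilon n)\big)$.*

In Example 1.1 with fixed $p$, we have $k=\Delta_1=1$, $b=0$ and $\nu=O(\sigma)$. The theorem therefore gives $\zeta=\tilde O\big(\sigma(\sqrt{d/n}+r^{1-1/p})\big)$.

**Theorem 2.2 (Lower bound).** *Let $p\ge2$, $k\le d/2$, $\varepsilon\le1$, $\delta\le\varepsilon/d$ and $\nu,\Delta>0$. Put $r_0=d\sqrt k/(\varepsilon n)$ and $\xi_0=\nu(\sqrt{d/n}+r_0^{1-1/p}+r_0)$. For every $(\varepsilon,\delta)$-DP algorithm there is an i.i.d. stream satisfying Assumption A, with $b=0$, $\mathcal V=d\nu^2$, $\Delta_k\ge\Delta$ and $\lambda_1\le3\Delta$, on which*

$$\Pr\big[\operatorname{Exc}(U)\ge(c/p)\,k\min\{\Delta,\xi_0^2/\Delta\}\big]\ge1/25.$$

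Taking $\Delta\ge\xi_0$ matches the gapped bound of Theorem 2.1, and $\Delta=\xi_0$ matches the gap-free bound. For $k=1$ and $p=2$, Liu et al. [2022a] proved a lower bound of this type with roughly $\min\{d,\log(1/\delta)\}$ in place of $d$.

The result has some limitations. The powers of $L$ are large and not optimized, and $L$ includes $\log\Omega$. For very small $\gamma$, condition (3) does not follow from the sample condition stated with (1), although (2) already assumes $n\gtrsim dk/\varepsilon$. Finally, optimality is over the class defined by A.3. For Gaussian spiked covariances a sharper spectral factor is known [Cai et al., 2024; Düngler and Sanyal, 2026], and we do not recover it.

## 3 Algorithm and Proof Sketch

Each sample is first replaced by its symmetric part, which preserves Assumption A. For a subspace $W$, let $P_W$ be its projector and $B_W$ the compression of $B$ to $W$. The letter $G$ denotes a fresh standard Gaussian matrix. Set

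$$T=\lfloor n/L^7\rfloor,\qquad\ell=kL,\qquad\rho=\frac{\varepsilon^2}{9\log(e/\delta)},\qquad\psi=\frac{d\sqrt k}{T\sqrt\rho}.$$

The subroutines use a scale $s$, a symmetric center $\hat\Sigma$, and the derived quantities

$$\eta=L^5\psi s,\qquad h=\frac L{\eta T},\qquad\omega=L^3s\sqrt{d/\rho},\qquad\mu_j=2^jL^5\eta.$$

Fix a $C^1$ function $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and has $|\phi'|\le2$. For a matrix $X\ne0$ and a group of $L$ consecutive samples, labeled $A_1,\dots,A_L$, define

$$w_i=\mathbf 1\{\|A_i-\hat\Sigma\|_F\le3ds\}\;\phi\Big(\frac{\|(A_i-\hat\Sigma)X\|_F}{3\sqrt d\,s\|X\|_F}\Big),\qquad\alpha_i=w_i\prod_{j<i}(1-w_j),$$

$$f(X)=\sum_{i=1}^L\alpha_i(A_i-\hat\Sigma)X,\qquad f(0)=0.$$

This is a smooth way of using the first acceptable sample in the group. Since $\sum_i\alpha_i\le1$, every input satisfies

$$\|f(X)\|_F\le6\sqrt d\,s\|X\|_F.\tag{4}$$

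Each call to Product or Solve below reads the next $TL$ samples. They form $T$ groups, with functions $f_0,\dots,f_{T-1}$.

**Algorithm 1: OnePass-k-PCA**

1. Let $s_j=2^{1-j}n\Omega$ for $j=0,1,\dots$, ending at the first $s_j\le1/\Omega$. A subscript $j$ on a subroutine or on $\eta$ refers to the pair $(s_j,\hat\Sigma_j)$.
2. Set $\hat\Sigma_0=0$ and $\hat\Sigma_{j+1}=\operatorname{sym}(\mathrm{Product}_j(I))$.
3. Run $\mathrm{Search}_j$ for each $j$. Let $Q$ be an orthonormal basis for the span of all returned pools and the first $k$ coordinate vectors.
4. Set $N_j=\operatorname{sym}(Q^\top\mathrm{Product}_j(Q))$. Let $\hat\jmath$ be the largest $j$ such that $\|N_j-N_i\|\le2\eta_i$ for all $i\le j$.
5. Return $Q$ times the top $k$ eigenvectors of $N_{\hat\jmath}$.

**Algorithm 2: Search**

Start with $W=\mathbb R^d$ and an empty pool. Let $J$ be least with $\mu_J\ge\max\{\Omega,L\mu_0\}$. For each *phase* $j=J,\dots,0$, perform the following *round* $16L$ times. Then return the pool.

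1. If $\dim W\le\ell$, add $W$ to the pool and return the pool.
2. Set $\theta=2\mu_J$. For $i=J,\dots,0$:
   - Set $X=P_WG$ with $G\in\mathbb R^{d\times\ell}$. Repeat $X\leftarrow\mathrm{Solve}(W,\theta,\mu_i,X)$ a total of $L$ times.
   - Let $Q_i$ hold the left singular vectors of $X$ with singular value at least $(\eta/\mu_i)\|X\|$. Add them to the pool.
   - Set $B_i=P_W\mathrm{Product}(Q_i)$, $\tilde S_i=\operatorname{sym}(Q_i^\top B_i)$ and $\theta\leftarrow\lambda_{\max}(\tilde S_i)+3\mu_i/4$.
3. Let $O$ hold the eigenvectors of $\tilde S_j$ whose eigenvalues are within $\mu_j/(2L)$ of the largest. Set $U=Q_jO$. If $\|(I-UU^\top)B_jO\|\le L^3\eta$, replace $W$ by $W\cap U^\perp$.

**Algorithm 3: Product$(Q)$**

Return $\displaystyle\hat\Sigma Q+\frac1T\sum_{t<T}f_t(Q)+\frac{12\sqrt d\,s\|Q\|_F}{T\sqrt\rho}\,G$.

**Algorithm 4: Solve$(W,\theta,\mu,X)$**

Set $Y_0=F_0=0$. For $t=0,\dots,T-1$:

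1. If $\|Y_t\|_F>L\|X\|_F$, abort.
2. For each dyadic integer interval $\mathcal I$ whose last element is $t$, release $\sum_{i\in\mathcal I}f_i(Y_i)+\omega\|X\|_FG_{\mathcal I}$.
3. Let $F_{t+1}$ be the sum of the released values over the binary decomposition of $\{0,\dots,t\}$.
4. Solve on $W$ the system $\big(I+h(\theta-\hat\Sigma_W)\big)Y_{t+1}=Y_t+h\mu X+hP_W(F_{t+1}-F_t)$. Abort if it is singular.

Return $\bar Y=\frac1T\sum_{t=1}^TY_t$. After an abort, the current Search returns its pool.

**Proof sketch.** Solve approximates $\mu(\theta-\Sigma_W)^{-1}X$. Its tree noise nearly cancels over time, so one pass is enough (Appendix B).

The main obstacle is clipping bias. With heavy tails it is as large as the target error, whereas the noisy power method needs the error along the leading eigenvectors to be much smaller [Hardt and Price, 2014]. We show that the error is an odd function of the algorithm's Gaussian variables and has a small derivative. Gaussian concentration then supplies the missing factor (Lemma C.1).

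Each round can therefore remove a whole band of leading eigenvectors. The bands shrink geometrically towards $\lambda_k$, so $O(L^2)$ rounds suffice (Appendix C). Wrong guesses of $s$ only enlarge the space from which the final answer is chosen (Appendix D).

Several components come from earlier work:

- tree aggregation [Dwork et al., 2010; Chan et al., 2011] and its use in optimization [Kairouz et al., 2021];
- shift-and-invert iteration [Garber et al., 2016] and Gaussian range finding [Halko et al., 2011];
- iterative private centering [Biswas et al., 2020] and the selection rule of Lepski [1991];
- the balance between clipping bias and noise, and the related mixture lower bounds, from private mean estimation [Barber and Duchi, 2014; Kamath et al., 2020];
- the tracing argument used in Appendix E [Dwork et al., 2015; Cai et al., 2021].

## References

- H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.
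- R. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451, 2014.
- S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: practical private mean and covariance estimation. *NeurIPS*, 2020.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- T. Cai, Y. Wang, L. Zhang. The cost of privacy. *Ann. Statist.*, 2021.
- T. Cai, D. Xia, M. Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820, 2024.
- T.-H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- J. Düngler, A. Sanyal. An iterative algorithm for differentially private k-PCA with adaptive noise. arXiv:2508.10879, 2025.
- J. Düngler, A. Sanyal. Optimal rates for adaptive private k-PCA. arXiv:2611.12419, 2026.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
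- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- A. Ene, H. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614, 2026.
- D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.
- A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508, 2026.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- M. Hardt, E. Price. The noisy power method. *NeurIPS*, 2014.
- D. Huang, J. Niles-Weed, R. Ward. Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. *COLT*, 2021.
- P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
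- M. Junge, Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, 2003.
- P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.
- G. Kamath, V. Singhal, J. Ullman. Private mean estimation of heavy-tailed distributions. *COLT*, 2020.
- M. Kim, S. Jung. Robust and differentially private principal component analysis. arXiv:2507.15232, 2025.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.
- X. Liu, W. Kong, P. Jain, S. Oh. DP-PCA: statistically optimal and differentially private PCA. *NeurIPS*, 2022a.
- X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. *COLT*, 2022b.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- N. Randrianantoanina. Conditioned square functions for noncommutative martingales. *Ann. Probab.*, 2007.

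# Appendix

## A Mathematics Preliminaries

Write $[\![X]\!]=(\mathbb E\|X\|^L)^{1/L}$, and define $[\![X]\!]_F$ in the same way with the Frobenius norm. Markov's inequality gives $\|X\|\le e[\![X]\!]$ with probability at least $1-e^{-L}$. Derivatives of matrix-valued maps are measured in the operator norm induced by Frobenius norms.

"With high probability" (w.h.p.) means with probability at least $1-e^{-L/40}$, conditionally on everything preceding the calls in question. By the choice of $C_0$, $L$ exceeds any absolute constant that we need it to.

**Lemma A.1.** *Let $(\mathcal G_t)$ be a filtration. For $t<T$, let the matrix $Y_t$ be $\mathcal G_t$-measurable and the matrix $\mathcal K_t$ be $\mathcal G_{t+1}$-measurable. Suppose that, conditionally on $\mathcal G_t$,*

$$\|\mathbb E\mathcal K_t\|\le a,\qquad\|\mathbb E\mathcal K_t\mathcal K_t^\top\|,\ \|\mathbb E\mathcal K_t^\top\mathcal K_t\|\le Ta^2,\qquad\|\mathcal K_t\|\le Ta.\tag{5}$$

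*If $T$ and all dimensions are at most $e^L$, then for deterministic contractions $O_t$,*

$$\Big[\!\!\Big[\frac1T\sum_tO_t\mathcal K_tY_t\Big]\!\!\Big]\le CLa\max_t[\![Y_t]\!].$$

*Proof.* Let $|X|_L=(\mathbb E\operatorname{Tr}(X^\top X)^{L/2})^{1/L}$. We use the noncommutative Burkholder inequality [Junge and Xu, 2003], with the constant of Randrianantoanina [2007]. For martingale differences $D_t$, it bounds $|\sum_tD_t|_L$ by $CL$ times the largest of

$$\Big(\sum_t|D_t|_L^L\Big)^{1/L},\qquad\Big|\Big(\sum_t\mathbb E[D_t^\top D_t\mid\mathcal G_t]\Big)^{1/2}\Big|_L,\qquad\Big|\Big(\sum_t\mathbb E[D_tD_t^\top\mid\mathcal G_t]\Big)^{1/2}\Big|_L.$$

In our dimensions, $[\![X]\!]\le|X|_L\le e[\![X]\!]$. Take $D_t=O_t(\mathcal K_t-\mathbb E[\mathcal K_t\mid\mathcal G_t])Y_t$. Its norm is at most $2Ta\|Y_t\|$, and both conditional second moments have norm at most $Ta^2\|Y_t\|^2$. By Minkowski's inequality, all three quantities are at most $CTa\max_t[\![Y_t]\!]$. The conditional means add at most $Ta\max_t[\![Y_t]\!]$. ∎

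**Lemma A.2.** *A centered Gaussian $m_1\times m_2$ matrix $Z$ whose entries have joint covariance at most $I$ satisfies $[\![Z]\!]\le C\sqrt{m_1+m_2+L}$ and $[\![Z]\!]_F\le C\sqrt{m_1m_2+L}$. If $F$ is a locally Lipschitz function of a standard Gaussian vector, with values in $\mathbb R^{m_1\times m_2}$ and derivative $F'$, then*

$$[\![F-\mathbb EF]\!]\le C\sqrt{m_1+m_2+L}\;[\![F']\!].$$

*Proof.* Adding an independent Gaussian turns $Z$ into a standard Gaussian matrix. The first claim then follows from Jensen's inequality and Gaussian concentration.

The inequality of Pisier [1986] states that $\mathbb E\Psi(F(g)-\mathbb EF)\le\mathbb E\Psi(\frac\pi2F'(g)g')$ for convex $\Psi$ and independent standard Gaussians $g,g'$. Take $\Psi=\|\cdot\|^L$ and apply the first claim conditionally on $g$. ∎

**Lemma A.3 (standard matrix facts).**

1. *$\operatorname{Exc}(U)\ge\frac{\Delta_k}2\|UU^\top-V_kV_k^\top\|_F^2$.*
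2. *If $A\preceq xI$ and $B\succeq(x+g)I$ are symmetric and $g>0$, then $\|X\|\le\|AX-XB\|/g$.*
3. *The map $X\mapsto(X^\top X)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [Araki and Yamagami, 1981].*

**Differential Privacy**

**Lemma A.4** [Bun and Steinke, 2016]. *Suppose that adaptively chosen queries are released with isotropic Gaussian noise. Suppose that for each pair of neighbors there are numbers $a_i$ with $\sum_ia_i^2/2\le\rho$ such that, given any earlier releases, query $i$ changes in Euclidean norm by at most $a_i$ noise standard deviations. Then the releases are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

## B Private Products and Linear Solves in One Pass

Let $q=\min\{\psi,L^{-4}\}$. Condition (3) gives $d/(T\sqrt\rho)\le L^{-4}$, and hence $1/n\le d/T\le q$. Put $D=\Sigma-\hat\Sigma$. Call $(s,\hat\Sigma)$ *valid* if

$$s\ge\nu q^{-1/p},\qquad qs\ge b+\sqrt{\mathcal V/T},\qquad\|D\|\le\sqrt d\,s.\tag{6}$$

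Appendices B and C assume a valid pair.

**Lemma B.1.** *Let $g(X)=f(X)-DX$. For fixed $X\ne0$ we have $g(X)=\mathcal K^0X$ for a random $d\times d$ matrix $\mathcal K^0$. Conditionally on the samples preceding the group, both $\mathcal K^0$ and the derivative $g'(X)$ satisfy (5) with $a=CL^2qs$.*

*Proof.* By homogeneity, take $\|X\|_F=1$. Let $Y,Z$ be fixed matrices of unit Frobenius norm.

*Tails.* By A.3 and (6),

$$\mathbb E\big((u^\top E_iv)^2-s^2\big)_+\le\nu^ps^{2-p}\le qs^2.$$

By convexity, the same bound holds with $u^\top E_iv$ replaced by $\langle Y,E_iZ\rangle$, by $\|E_iZ\|_F/\sqrt d$, or by $\|E_i\|_F/d$. For the first of these, note that $ZY^\top$ has nuclear norm at most $1$.

Each of these variables therefore exceeds $2s$ with probability at most $q/3$. It follows that $\Pr[w_i<1]\le q$, even given all earlier samples. With $\chi=\mathbf 1\{w_1<1\}$ we obtain

$$\mathbb E\chi\le q,\qquad\mathbb E\chi\langle Y,E_iZ\rangle^2\le2qs^2,\qquad\mathbb E\chi\|E_iZ\|_F^2\le2qds^2.\tag{7}$$

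*Decomposition.* Let $\alpha_0=\prod_i(1-w_i)$, so that $\sum_{i=0}^L\alpha_i=1$. Set $E_0=-D$ if every $w_i<1$, and $E_0=0$ otherwise. Then $\mathbb E\|E_0\|^2\le q^Lds^2\le qs^2$, so (7) also holds for $i=0$.

Each $\alpha_i$ is a $C^1$ function of $X$ with values in $[0,1]$. Its gradient therefore vanishes wherever it equals $0$ or $1$. With $p_i=\mathbf 1\{\alpha_i>0\}E_iX$, we have

$$\mathcal K^0=\sum_{i=0}^L\alpha_iE_i,\qquad g'(X)Z=\mathcal K^0Z+\mathcal K^1Z,\qquad\mathcal K^1Z=\sum_{i=0}^Lp_i\langle\nabla\alpha_i,Z\rangle.$$

When $\chi=0$, we have $\mathcal K^0=E_1$ and every $\nabla\alpha_i=0$. When $\alpha_i>0$, we have $\|E_i\|\le4ds$ and $\|p_i\|_F\le7\sqrt d\,s$.

*The term $\mathcal K^0$.* Write $\mathcal K^0=E_1+\chi(\mathcal K^0-E_1)$. Cauchy–Schwarz and (7) give $\|\mathbb E\mathcal K^0\|\le b+CLqs$. The matrix $\mathcal K^0$ is symmetric, has norm at most $4ds$, and satisfies $\mathbb E\|\mathcal K^0Z\|_F^2\le\mathcal V+CLqds^2$.

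*The term $\mathcal K^1$.* Differentiating $w_j$ gives

$$|\langle\nabla w_j,Z\rangle|\le C\big(1+\|E_jZ\|_F/(\sqrt d\,s)\big),\qquad\|\nabla w_j\|_F\le C\sqrt d.$$

Since $|\partial\alpha_i/\partial w_j|\le1$, we get $\|\nabla\alpha_i\|_F\le CL\sqrt d$. By (7), also $\mathbb E\langle\nabla\alpha_i,Z\rangle^2\le CL^2q$. Together with $\mathbb E\chi\langle Y,p_i\rangle^2\le2qs^2$, these bounds yield

$$\|\mathbb E\mathcal K^1\|\le CL^2qs,\qquad\mathbb E\|\mathcal K^1Z\|_F^2,\ \mathbb E\|(\mathcal K^1)^\top Y\|_F^2\le CL^4qds^2,\qquad\|\mathcal K^1\|\le CL^2ds.$$

The mean is bounded by Cauchy–Schwarz. The two second moments use the almost sure bounds on $p_i$ and on $\nabla\alpha_i$, respectively.

Finally, $b\le qs$, $\mathcal V\le Tq^2s^2$ and $d\le qT$, which gives (5). ∎

For these matrices, the factor $CLa$ in Lemma A.1 is $CL^3qs\le C\eta/L^2$.

**Lemma B.2.** *If $Q$ has at most $kL^6$ orthonormal columns, then w.h.p. $\|\mathrm{Product}(Q)-\Sigma Q\|\le\eta$. Also, w.h.p. $\|\mathrm{Product}(I)-\Sigma\|\le\sqrt d\,s/2$.*

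*Proof.* The error is $\frac1T\sum_tg_t(Q)$ plus Gaussian noise. For $m\le d$ columns, Lemmas A.1, A.2 and B.1 bound it w.h.p. by

$$CL^3qs+C\sqrt{Lm}\,ds/(T\sqrt\rho).$$

For the first claim use $q\le\psi$. For the second use that $q$ and $d/(T\sqrt\rho)$ are at most $L^{-4}$. ∎

From now on fix $W$ with $\dim W>\ell$, and write $S=\Sigma_W$, $\lambda=\lambda_{\max}(S)$ and $H=\theta-S$. For $\mu\in\{\mu_0,\dots,\mu_J\}$, assume

$$\mu\le\theta-\lambda\le2\mu.\tag{8}$$

Put $\tau=\eta/\mu$. Since $2^J\le\max\{4n\Omega^2,2L\}$, we have $e^{-L/100}\le\tau\le L^{-5}$.

**Lemma B.3.** *Fix $X\ne0$ with $\ell$ columns in $W$. Run Solve without the test in step 1, and define $\mathcal E$ by $H\bar Y=\mu(X+\mathcal E)$. Let $\mathbf G$ collect the tree Gaussians. Then*

$$[\![\mathcal E]\!]\le\frac{C\tau}L\|X\|,\qquad[\![\partial_X\mathcal E]\!]\le\frac{C\tau}L,\qquad[\![\partial_{\mathbf G}\mathcal E]\!]\le\frac{C\tau}L\cdot\frac{\|X\|}{\sqrt d}.$$

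*The probability that Solve aborts is at most $Te^{-L}$.*

*Proof.* Let $\Gamma=I+hD_W$. Since $h\|D\|\le1/2$, we have $\frac12I\preceq\Gamma\preceq\frac32I$. Let $Z_t$ be the noise in $F_t$. Step 4 reads

$$(\Gamma+hH)Y_{t+1}=\Gamma Y_t+hP_W\big(\mu X+g_t(Y_t)+Z_{t+1}-Z_t\big).\tag{9}$$

In particular, the system is nonsingular. Define

$$\Phi_j=\Gamma^{-1/2}\big(I+h\Gamma^{-1/2}H\Gamma^{-1/2}\big)^{-j}\Gamma^{-1/2}.$$

Then $2I\succeq\Phi_1\succeq\Phi_2\succeq\dots\succeq0$ and $h\sum_{j\ge1}\Phi_j=H^{-1}\preceq I/\mu$. Unrolling (9) gives

$$Y_t=\Lambda_tX+\|X\|_F\,\mathcal N_t\mathbf G+h\sum_{i<t}\Phi_{t-i}P_Wg_i(Y_i),\tag{10}$$

where $\|\Lambda_t\|\le1$ and $\mathcal N_t$ is a deterministic linear map.

*Tree noise.* A given $G_{\mathcal I}$ occurs in $Z_i$ for a range of consecutive times $i$. These ranges are disjoint for dyadic intervals of equal length.

Fix a length. Apart from the factor $h\omega$, the coefficients of the $G_{\mathcal I}$ in $\mathcal N_t$ are differences of the $\Phi_j$ over non-overlapping index ranges, together with at most one single $\Phi_j$. By monotonicity, their squares sum to at most $8I$. There are at most $L$ lengths, so

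$$\|\mathcal N_t\|^2\le8Lh^2\omega^2=8/(d\ell).$$

Since $L\le\ell<d$, Lemma A.2 gives $[\![\mathcal N_t\mathbf G]\!]\le C/\sqrt\ell$ and $[\![\mathcal N_t\mathbf G]\!]_F\le C$.

*States.* Include $\mathbf G$ in the initial sigma-field. Since $hT=L/\eta$, Lemmas A.1 and B.1 bound the last term of (10) by $(C/L)\max_i[\![Y_i]\!]$. This maximum is finite, so the term can be absorbed. Using $\|X\|_F\le\sqrt\ell\|X\|$, we get $\max_t[\![Y_t]\!]\le C\|X\|$.

Treating $Y_t$ as a vector gives $\max_t[\![Y_t]\!]_F\le C\|X\|_F$ in the same way. This bounds the abort probability.

*Derivatives.* Each $g_t$ is Lipschitz, and is $C^1$ away from $0$. For $t\ge1$, $Y_t$ contains fresh Gaussian noise and is almost surely nonzero. The same is true of $\bar Y$. The term $g_0(Y_0)$ is identically zero.

We may therefore differentiate (10). The derivatives obey the same recursion, with multipliers $g_i'(Y_i)$. The inhomogeneous term has norm at most $1+\|\mathcal N_t\mathbf G\|_F$ for $\partial_X$, and at most $\|X\|_F\|\mathcal N_t\|$ for $\partial_{\mathbf G}$. Absorbing as before,

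$$\max_t[\![\partial_XY_t]\!]\le C,\qquad\max_t[\![\partial_{\mathbf G}Y_t]\!]\le C\|X\|/\sqrt d.$$

*Backward error.* Summing (9) over $t$ gives

$$\mu\mathcal E=\frac1T\sum_{t<T}P_Wg_t(Y_t)+\frac\eta L\big(hP_WZ_T-\Gamma Y_T\big).$$

Here $hZ_T$ is $\|X\|_F$ times the image of $\mathbf G$ under a linear map of norm at most $1/\sqrt{d\ell}$. Apply Lemma A.1 and the bounds above to this identity and to its two derivatives. This gives the three claims. ∎

## C Block Deflation

We analyze the $L$ consecutive solves in step 2 of Search, under (8). Let $R=(\theta-\lambda)H^{-1}$, so that $0\preceq R\preceq I$ and $\|R\|=1$. Solve is positively homogeneous in $X$. Up to positive scalars that do not affect $Q$, the iterates are

$$X_0=P_WG,\qquad X_{m+1}=R(X_m+\mathcal E_m),\quad m<L.$$

Let $V_\star$ hold the top $k$ eigenvectors of $S$, and write $\sigma_i$ for singular values.

**Lemma C.1.** *W.h.p. no call aborts and the following hold.*

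- *(a) $\|X_0\|\le3\sqrt d$, and the $k$ singular values of $V_\star^\top X_0$ lie in $[\sqrt\ell/2,2\sqrt\ell]$.*
- *(b) $\|\mathcal E_m\|\le\tau\|X_m\|$ for all $m$.*
- *(c) $\|V_\star^\top(X_m-R^mX_0)\|\le L\tau\sqrt\ell$ for all $m$.*
- *(d) $\sigma_1(X_L)-\sigma_\ell(X_L)\le C\sqrt\ell$.*

*Proof.* By Lemma B.3, the process agrees with its version without aborts except with probability $LTe^{-L}$. We analyze that version. Part (a) is the standard bound on Gaussian singular values, and (b) follows from Lemma B.3.

Let a prime denote the derivative with respect to all Gaussians of these $L$ calls, including $G$. Apply Lemma B.3 conditionally at each call. First, $[\![X_m]\!]\le C\sqrt d$. The chain rule then gives

$$[\![\mathcal E_m']\!]\le(C\tau/L)\big([\![X_m']\!]+1\big),\qquad[\![X_{m+1}']\!]\le[\![X_m']\!]+[\![\mathcal E_m']\!].$$

Hence $[\![X_m']\!]\le2$ and $[\![\mathcal E_m']\!]\le C\tau/L$.

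Now condition on the whole stream. Multiply every Gaussian matrix on the right by the same orthogonal $\ell\times\ell$ matrix. This leaves all clipping weights unchanged, and multiplies each $X_m$ and $\mathcal E_m$ by that matrix. Consequently $\mathcal E_m$ has conditional mean zero, and the conditional mean of $(X_L^\top X_L)^{1/2}$ is a multiple of $I$.

Apply Lemma A.2 conditionally, and then average over the stream. For the $k\times\ell$ matrix $V_\star^\top\mathcal E_m$, this gives $[\![V_\star^\top\mathcal E_m]\!]\le C\tau\sqrt\ell/L$. Since the span of $V_\star$ is invariant under $R$, summing these errors proves (c).

By Lemma A.3(3), the same argument places $(X_L^\top X_L)^{1/2}$ within $C\sqrt\ell$ of a multiple of $I$. This proves (d). ∎

Let $\Pi$ be the spectral projector of $S$ for $[\lambda-\mu/10,\lambda]$, and let $\Pi^\perp=I-\Pi$ on $W$. Call $(W,\mu)$ *sparse* if $\operatorname{rank}\Pi\le k$. Let $V_\circ$ hold the eigenvectors of $S$ with eigenvalue at least $\lambda-\mu/L$. Let $Q$ be the basis that Search extracts from $X_L$.

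**Lemma C.2.** *On the event of Lemma C.1:*

1. *$\|HQ\|\le C\mu$ and $\lambda_{\max}(Q^\top SQ)\ge\lambda-\mu/8$.*
2. *If $(W,\mu)$ is sparse, then $\|H(I-QQ^\top)V_\circ\|\le CL\eta$.*
3. *If $V_\circ$ has at least $k$ columns, then so does $Q$.*

*Proof.* Apply (a) and (c) to the top eigenvector of $S$. This gives $\|X_m\|\ge\sqrt\ell/4$ for all $m$.

Let $a_m=\|X_{m+1}\|/\|X_m\|\le1+\tau$. The product of the first $L/2$ ratios is at least $1/(12\sqrt d)$, so one of them is at least $0.99$. From $X_m^\top X_m=(X_{m-1}+\mathcal E_{m-1})^\top RX_m$ we get

$$\|X_m\|^2\le(1+\tau)\|X_{m-1}\|\big(\|X_{m+1}\|+\tau\|X_m\|\big).$$

Thus $a_m\ge a_{m-1}-3\tau$, and $a_m\ge0.98$ for all $m\ge L/2$.

We have $\|\Pi^\perp R\|\le20/21$ and $(20/21)/0.98<0.972$. Unrolling the recursion from $m=L/2$ and using (b),

$$\|H\Pi^\perp X_L\|\le C\mu\big(0.972^{L/2}+\tau\big)\|X_L\|\le C\eta\|X_L\|.\tag{11}$$

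*Part 1.* The retained singular values are at least $\tau\|X_L\|$, so (11) gives $\|H\Pi^\perp Q\|\le C\mu$. Also $\|H\Pi\|\le3\mu$. The top left singular vector $u$ satisfies $\|H\Pi^\perp u\|\le C\eta$. Hence $u^\top Su\ge\lambda-\mu/10-C\eta\ge\lambda-\mu/8$.

*Part 2.* The range of $\Pi$ contains $V_\circ$ and lies in the span of $V_\star$. By (a), (c) and (11), $\|X_L\|\le4\sqrt\ell$. Put

$$B=(V_\star^\top X_0)^\dagger V_\star^\top R^{-L}V_\circ,\qquad N=X_LB-V_\circ.$$

Since $\|R^{-L}V_\circ\|\le(1+1/L)^L\le e$, we have $\|B\|\le2e/\sqrt\ell$. Then (c) gives $\|\Pi N\|\le CL\tau$, and (11) gives $\|H\Pi^\perp N\|\le C\eta$. Hence $\|HN\|\le CL\eta$ and $\|N\|\le CL\tau$. By part 1, $\|H(I-QQ^\top)N\|\le CL\eta$.

The matrix $(I-QQ^\top)X_L$ has norm at most $\tau\|X_L\|$, and equals $X_L$ times a projector. Splitting along $\Pi$ and using (11) gives $\|H(I-QQ^\top)X_L\|\le C\eta\sqrt\ell$. Now substitute $V_\circ=X_LB-N$.

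*Part 3.* By (a) and (c), $\sigma_k(X_L)\ge\sqrt\ell/(2e)-L\tau\sqrt\ell\ge\sqrt\ell/6$. By (d), $\|X_L\|\le C\sigma_k(X_L)$. So the $k$-th singular vector is retained. ∎

**Lemma C.3.** *Consider a round of phase $j$ in which $(W,\mu_j)$ is sparse. Suppose that (8) and the conclusions of Lemmas B.2 and C.2 hold at $\mu=\mu_j$. Then the test in step 3 passes, and $\lambda$ decreases by at least $\mu/(4L)$.*

*Proof.* Drop the index $j$. Let $a=CL\eta\ge\eta$ be the bound in Lemma C.2(2), and let $g=\mu/L\ge L^4\eta$.

*The test passes.* The matrix $\tilde V=QQ^\top V_\circ$ satisfies

$$\|\tilde V-V_\circ\|\le a/\mu,\qquad\|H\tilde V-\tilde V(V_\circ^\top HV_\circ)\|\le4a.$$

An orthonormal basis $Q_1$ of its range therefore has $\|(I-Q_1Q_1^\top)SQ_1\|\le8a$. The first column of $\tilde V$ shows that $|\lambda_{\max}(\tilde S)-\lambda|\le9a$.

Complete $Q_1$ by $Q_2$ to an orthonormal basis of the range of $Q$. Then $Q_2^\top V_\circ=0$, so $Q_2^\top SQ_2\preceq(\lambda-g)I$.

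Let $\Theta$ be the diagonal matrix of the selected eigenvalues of $\tilde S$. Then $\Theta\succeq(\lambda-2g/3)I$ and $\|Q^\top(SU-U\Theta)\|\le\eta$. It follows that

$$\|(Q_2^\top SQ_2)(Q_2^\top U)-(Q_2^\top U)\Theta\|\le9a.$$

Lemma A.3(2) gives $\|Q_2^\top U\|\le27a/g$. Therefore

$$\|SU-U\Theta\|\le\eta+8a+\|HQ_2\|\,\|Q_2^\top U\|\le CL^2\eta,\tag{12}$$

and the test passes.

*The top eigenvalue drops.* Let $x$ be a top unit eigenvector of $S$ compressed to $W\cap U^\perp$, with eigenvalue $\lambda'$. Suppose that $\lambda'>\lambda-g/4$.

By (12), $\|(S-\lambda')x\|\le CL^2\eta$. So $x$ is within $CL^2\eta/g$ of the span of $V_\circ$, and hence within $CL^2\eta/g$ of the range of $Q$. Put $y=Q^\top x$, which has norm at least $1/2$. Since $\|Q^\top S(I-QQ^\top)\|\le\|HQ\|\le C\mu$,

$$\|(\tilde S-\lambda')y\|\le CL^3\eta.$$

But $y$ is orthogonal to the selected eigenvectors. The left side is therefore at least $(g/4-9a)/2\ge L^4\eta/10$, a contradiction. ∎

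**Theorem C.4.** *Run Search with a valid pair, and suppose that none of the high-probability events above fails. Then the span of the pool contains a top-$k$ eigenspace of a symmetric matrix $\Sigma'$ with $\|\Sigma'-\Sigma\|\le CL^6\eta$.*

*Proof.* Condition (8) holds at $i=J$ because $0\le\lambda\le\mu_J$. If it holds at level $i$, Lemmas B.2 and C.2(1) give $|\lambda_{\max}(\tilde S_i)-\lambda|\le\mu_i/4$. It then holds at level $i-1$. So it holds throughout.

The pool always spans a space containing $W^\perp$. If Search returns in step 1, the pool spans $\mathbb R^d$ and we take $\Sigma'=\Sigma$. Assume from now on that it does not.

Every removed block $U$ passed the test, so $\|P_{W\cap U^\perp}\Sigma U\|\le2L^3\eta$. There are at most $16L^2$ rounds. Hence at all times

$$\|P_W\Sigma P_{W^\perp}\|\le32L^5\eta=32\mu_0.\tag{13}$$

We claim that phase $j$ starts with $\lambda\le\lambda_k+2\mu_j$. This is clear for $j=J$. While $\lambda>\lambda_k+\mu_j$, interlacing shows that $(W,\mu_j)$ is sparse, so Lemma C.3 applies. After $4L$ rounds we have $\lambda\le\lambda_k+\mu_j$. Since $\lambda$ never increases, the claim follows.

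We now find a subspace $F$ of the span of the pool such that, with $\alpha=CL\mu_0$,

$$\dim F\ge k,\qquad\|P_{F^\perp}\Sigma P_F\|\le\alpha,\qquad\lambda_k(\Sigma_F)\ge\lambda_{\max}(\Sigma_{F^\perp})-\alpha.\tag{14}$$

*Case 1: $(W,\mu_0)$ is sparse in every round of phase $0$.* By Lemma C.3, the phase ends with $\lambda\le\lambda_k-2\mu_0$. Let $F=W^\perp$. By (13),

$$\Sigma\preceq(\Sigma_F+1024\mu_0I)\oplus(\Sigma_W+\mu_0I).$$

The right side has at least $k$ eigenvalues that are at least $\lambda_k$, and none of them comes from the second block. This gives (14).

*Case 2: $(W,\mu_0)$ is not sparse in some round of phase $0$.* In that round, take the level $i$ with $L\mu_0\le\mu_i<2L\mu_0$. At this level $V_\circ$ has more than $k$ columns. By Lemma C.2, $Q_i$ has at least $k$ columns and $\|(\lambda-S)Q_i\|\le CL\mu_0$. With (13), this shows that $F=W^\perp\oplus\operatorname{range}(Q_i)$ satisfies (14).

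Finally, let $\Sigma'=(\Sigma_F+\alpha I)\oplus\Sigma_{F^\perp}$. It is within $2\alpha$ of $\Sigma$ and has a top-$k$ eigenspace inside $F$. ∎

## D Proof of Main Theorem

**Resources.** There are at most $L$ scales, $16L^2$ rounds per scale and $L$ levels per round. The algorithm thus makes at most $L^6$ calls, which read at most $TL^7\le n$ samples. The final $Q$ has at most $kL^6$ columns.

The state consists of $\tilde O(1)$ matrices of size at most $d\times d$. Each sample costs $\tilde O(d^2k)$ operations. There are also $\tilde O(1)$ matrix decompositions, which we count as $O(d^3)\le O(nd^2)$ each.

**Privacy.** A changed sample affects a single function $f_t$ in a single call. The argument of that function is determined by earlier releases and by data-independent randomness.

In Product, (4) shows that the query moves by at most $\sqrt\rho$ noise standard deviations. In Solve, the sample enters at most $L$ queries. By (4) and step 1, each moves by at most $12L\sqrt d\,s/\omega=12\sqrt\rho/L^2$ standard deviations. Lemma A.4 applies in both cases, and $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon$.

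**Choice of scale.** Let

$$s^\circ=\max\big\{\nu q^{-1/p},\ (b+\sqrt{\mathcal V/T})/q\big\}.$$

Then $\nu\le s^\circ\le2\nu/q\le2n\nu$. So some grid point satisfies $s^\circ\le s_{j^*}\le2s^\circ$.

The pair $(s_0,0)$ is valid. By Lemma B.2 and induction, every pair with $j\le j^*$ is valid. We use $O(L^6)$ high-probability events in total, so all of them hold with probability at least $1-\beta$. Let $\xi=CL^6\eta_{j^*}\le CL^{11}\psi s^\circ$ be the bound in Theorem C.4.

If $q=\psi$, then $\psi s^\circ\le\nu\psi^{1-1/p}+b+\sqrt{\mathcal V/T}$. Otherwise $q=L^{-4}$ and $\psi s^\circ\le2L^4\nu\psi$. Since $T\ge n/(2L^7)$ and $\psi\le6L^7r$, the quantity $\xi$ has the stated size.

**Utility.** By Lemma B.2, the index $j^*$ passes the test in step 4 of Algorithm 1. Hence $\hat\jmath\ge j^*$ and

$$\|N_{\hat\jmath}-Q^\top\Sigma Q\|\le3\eta_{j^*}\le\xi.$$

Let $U_*$ be a basis of the eigenspace from Theorem C.4. Put

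$$x=\|U_*U_*^\top-V_kV_k^\top\|_F,\qquad y=\|UU^\top-V_kV_k^\top\|_F.$$

A difference of two rank-$k$ projectors has nuclear norm at most $\sqrt{2k}$ times its Frobenius norm. The basis $U_*$ is optimal for $\Sigma'$, and $U$ is optimal for $N_{\hat\jmath}$ within the range of $Q$. Therefore

$$\operatorname{Exc}(U_*)\le\sqrt{2k}\,\xi x,\qquad\operatorname{Exc}(U)\le\operatorname{Exc}(U_*)+\sqrt{2k}\,\xi(x+y)\le\sqrt{2k}\,\xi(2x+y).$$

Since $x,y\le\sqrt{2k}$, we get $\operatorname{Exc}(U)\le6k\xi$.

If $\Delta_k>0$, put $x_0=2\sqrt{2k}\,\xi/\Delta_k$. Lemma A.3(1) gives $x\le x_0$ and $y^2\le x_0(2x_0+y)$. Thus $y\le2x_0\le6\sqrt k\,\xi/\Delta_k$ and $\operatorname{Exc}(U)\le16k\xi^2/\Delta_k$. ∎

**Proof of Corollary 2.1.1.** The tail assumption of that model is

$$\mathbb E\exp\Big(\big(|u^\top E_iv|/(K\lambda_1\gamma)\big)^{1/a}\Big)\le2.$$

We use the constant $2$ as in Düngler and Sanyal [2026], since the constant $1$ printed in the earlier paper forces $E_i=0$.

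This assumption gives A.3 with $p=\log n$ and $\nu=O(\lambda_1\gamma\log^an)$. Since $r\ge1/n$, we have $r^{1-1/p}\le er$. With $b=0$ and $\mathcal V=\lambda_1^2V$, it follows that

$$\xi=\tilde O\big(\lambda_1(\sqrt{V/n}+\gamma r)\big).$$

This gives the Frobenius bound. If the first $k$ gaps are all at least $\Delta$, then $\sum_{i\le k}\lambda_i\ge k^2\Delta/2$. Hence $\zeta^2\le32\xi^2/(k\Delta^2)$. ∎

## E Proof of the Lower Bound

**The instances.** Let $m=k(d-k)\ge dk/2$. For parameters $\pi\in(0,1]$ and $\alpha>0$, put $t=\nu\pi^{-1/p}/(6\sqrt p)$. Take independent standard Gaussian matrices $G_0,\dots,G_n\in\mathbb R^{(d-k)\times k}$ and independent variables $\chi_i\sim\mathrm{Bernoulli}(\pi)$. Define

$$\Theta=\alpha G_0,\qquad Z_i=\chi_i(\Theta/\pi+tG_i),\qquad A_i=\begin{pmatrix}2\Delta I_k&Z_i^\top\\Z_i&\Delta I_{d-k}\end{pmatrix}.$$

Given $\Theta$, the samples are i.i.d. For a small absolute constant $c_1$, consider two choices:

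- (I) $\pi=\min\{1,r_0\}$ and $\alpha=c_1\min\{tr_0,\Delta\}/\sqrt d$.
- (II) $\pi=1$ and $\alpha=c_1\min\{t\sqrt{d/n},\Delta\}/\sqrt d$.

Use the choice with the larger $\alpha$. Then $\alpha^2d\ge(c/p)\min\{\xi_0^2,\Delta^2\}$.

For suitable constants, the event $\mathcal G=\{\|G_0\|\le C\sqrt d,\ \|G_0\|_F\ge c\sqrt m\}$ has probability at least $0.99$. On $\mathcal G$ we have $\|\Theta\|\le\Delta/4$, and also $\|\Theta\|\le\pi t$ if $\pi<1$.

The $L^p$ norm of $\chi_i/\pi-1$ is at most $2\pi^{1/p-1}$, and is zero if $\pi=1$. So, given $\Theta$ on $\mathcal G$, the $L^p$ norm of $u^\top E_iv$ is at most $2(2+\sqrt p)t\pi^{1/p}\le\nu$. Thus Assumption A holds.

The singular value decomposition of $\Theta$ splits $\Sigma$ into blocks of size at most $2$. On $\mathcal G$, this shows that $0\preceq\Sigma\preceq3\Delta I$ and $\Delta_k\ge\Delta$. It also shows that the lower-left block of $\Delta V_kV_k^\top$ equals $\Theta(I+4\Theta^\top\Theta/\Delta^2)^{-1/2}$. This block is within $\|\Theta\|_F/8$ of $\Theta$ in Frobenius norm.

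**Private outputs have small correlation with $G_0$.** Let $Y$ be the lower-left block of $UU^\top$, scaled to unit Frobenius norm, or zero if that block vanishes.

Given the $\chi_i$, the centered Gaussian matrix $G_0-\frac\alpha{\pi t}\sum_i\chi_iG_i$ is uncorrelated with every $Z_i$. It is therefore independent of the data. Hence

$$\mathbb E\langle Y,G_0\rangle=\frac\alpha t\sum_i\mathbb E\big[\langle Y,G_i\rangle\mid\chi_i=1\big].\tag{15}$$

Let $Y'$ be the corresponding matrix when $A_i$ is replaced by $0$. It is independent of $G_i$. Fix all the variables that generate the data, and apply Definition 1 to the positive and negative parts of $\langle Y,G_i\rangle$. Both parts are bounded by $\|G_i\|_F$. Averaging gives

$$\mathbb E\big[\langle Y,G_i\rangle\mid\chi_i=1\big]\le(e^\varepsilon-e^{-\varepsilon})\,\mathbb E\langle Y',G_i\rangle_++2\delta\sqrt m\le2\varepsilon.$$

In case (I), (15) is thus at most $2\alpha n\varepsilon/t\le2c_1\sqrt{dk}$. In case (II), it is at most $(\alpha/t)\,\mathbb E\|\sum_iG_i\|_F\le c_1\sqrt m$. In both cases, $\mathbb E\langle Y,G_0\rangle\le0.05\sqrt m$.

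**Conclusion.** Let $\mathcal B=\{\langle Y,G_0\rangle<\|G_0\|_F/2\}$. Since $\mathbb E\|G_0\|_F\ge0.79\sqrt m$, Cauchy–Schwarz gives

$$0.05\sqrt m\ge\mathbb E\langle Y,G_0\rangle\ge\sqrt m\,\big(0.39-1.5\sqrt{\Pr[\mathcal B]}\big).$$

So $\Pr[\mathcal B]\ge0.05$ and $\Pr[\mathcal B\cap\mathcal G]\ge0.04$. Fix a value of $G_0$ in $\mathcal G$ for which $\mathcal B$ has conditional probability at least $0.04$.

If $\|UU^\top-V_kV_k^\top\|_F\le\|\Theta\|_F/(4\Delta)$, then the lower-left block of $\Delta UU^\top$ is within $\|\Theta\|_F/2$ of $\Theta$. This excludes $\mathcal B$. On $\mathcal B$, Lemma A.3(1) therefore gives

$$\operatorname{Exc}(U)\ge\frac{\|\Theta\|_F^2}{32\Delta}\ge\frac{c\,\alpha^2dk}\Delta\ge\frac cp\,k\min\Big\{\Delta,\frac{\xi_0^2}\Delta\Big\}.$$

This proves Theorem 2.2. ∎
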